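# Continuous connected segments suffice for systems of generalized vector variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a convexity on a Hausdorff space in which points are convex and the hull of two points is compact, connected and depends continuously on them. We prove that every nonempty compact convex set is then acyclic, and homotopically trivial if it is metrizable. Neither local convexity nor a separation axiom for convex sets is needed. It follows that the existence theorem of Hou, Yu and Chen for systems of generalized vector variational inequalities holds on arbitrary products of compact spaces of this kind. Among convexities with convex points and compact, continuously varying segments, connectedness of the segments is equivalent to the KKM property, and this property passes to all products. If the segments are only upper, or only lower, semi-continuous, the KKM property can be lost on multiplying by an interval.

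**Keywords** Generalized vector variational inequalities · Partial diagonal quasi-convexity · Abstract convexity · Connectedness · KKM property

## 1 Introduction

Variational inequalities over product sets were proposed by Pang [21] as a common model for traffic, spatial and Nash equilibria. Ansari, Schaible and Yao [1] treated vector systems, and Hou, Yu and Chen [9] added set-valued data and variable preferences. The main hypothesis of [9], partial diagonal quasi-convexity, is a coordinatewise form of a condition of Zhou and Chen [27]. It involves the strategy sets only through their convex hulls. The proof in [9], however, uses linear structure, local convexity and metrizability. For related maximal element theorems in linear spaces, the last two assumptions are known to be unnecessary [5]. Two more basic questions remain. What must a convexity provide for such systems to be solvable? Does a system need more than a single inequality does?

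For minimax theorems, connectedness can replace convexity; see Stachó [24] and König [10]. General theories of Nash equilibria and of the Knaster–Kuratowski–Mazurkiewicz (KKM) principle ask for more. Horvath [7,8] assumes contractible or homotopically trivial hulls, and Park and Kim [20] assume compatible continuous images of simplices of all dimensions; see also Saveliev [23]. The work closest to ours is that of van de Vel [25,26]. He obtains selection and fixed point theorems from connectedness together with separation axioms such as $S_4$, which says that disjoint convex sets lie in complementary convex sets. Park [18,19] takes the KKM principle itself as an axiom and, to obtain Nash equilibria, postulates it for the product of the strategy spaces.

We show that a condition on pairs of points is enough. Call the hull of two points a *segment*. Suppose that points are convex and that segments are compact and vary continuously with their endpoints.

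- If the segments are connected, every nonempty compact convex set is acyclic (Theorem 3.1). It is homotopically trivial if it is metrizable (Theorem 4.3).
- The existence theorem of [9] then holds for any index set, under compactness or a coercivity condition (Theorem 3.2).
- Connectedness of the segments, the KKM property of the factors, the KKM property of the product, and the existence theorem on all products of compact convex subsets are equivalent (Theorem 3.3).

Neither half of the continuity assumption can be omitted. With only one half, the existence theorem can hold for one inequality and fail for two (Theorem 3.4). Some of the earlier theories allow discontinuous hulls, so our results do not contain them. For continuous segments, our results derive from connectedness the higher-dimensional property that those theories assume.

All spaces are Hausdorff. Let $I$ be a nonempty index set. For $i\in I$, let $X_i$ and $Y_i$ be spaces and $E_i$ a topological vector space. Put $X=\prod_i X_i$ and $Y=\prod_iY_i$, and write $x=(x^i,x_i)$ to single out the $i$th coordinate. The data are maps
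$$f_i:X\times X_i\times Y_i\to E_i,\qquad C_i:X_i\to2^{E_i},\qquad T_i:X\to2^{Y_i},$$
and we put $T(x)=\prod_iT_i(x)$. The two models of [9] ask for $\bar x\in X$ and $\bar y\in T(\bar x)$ with the following properties.

(1) The weak system (SWGVVI):
$$f_i(\bar x,z,\bar y_i)\notin-\operatorname{int}C_i(\bar x_i)\qquad\forall i\in I,\ z\in X_i.$$

(2) The strong system (SSGVVI):
$$f_i(\bar x,z,\bar y_i)\in C_i(\bar x_i)\qquad\forall i\in I,\ z\in X_i.$$

Section 2 introduces segment spaces and a substitute for convex combinations. Section 3 contains the acyclicity, existence and product theorems. Section 4 treats games with no given convexity, fixed points, and homotopy.

## 2 Preliminaries

**Definition 2.1** A *segment space* is a nonempty space $X$ in which a compact set $[a,b]\subset X$ is assigned to each pair $a,b\in X$, so that
$$a,b\in[a,b],\qquad [x,y]\subset[a,b]\quad\text{whenever }x,y\in[a,b].$$
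A set $D\subset X$ is *convex* if $[a,b]\subset D$ for all $a,b\in D$. The smallest convex set containing $A$ is denoted by $\operatorname{co}A$.

Thus segments are convex, and a nonempty convex subset is again a segment space. Directed unions of convex sets are convex, so $\operatorname{co}A$ is the union of the hulls of the finite subsets of $A$.

We write $H^k$ for Čech cohomology with integer coefficients. A nonempty compact space is *$k$-acyclic* if its reduced cohomology vanishes in degrees at most $k$, and *acyclic* if this holds for all $k$. In particular, $0$-acyclic means connected.

**Definition 2.2** A segment space is

- *continuous* if $(a,b)\mapsto[a,b]$ is upper and lower semi-continuous on $X\times X$;
- *reduced* if $[a,a]=\{a\}$ for all $a$;
- *admissible* if it is continuous, every $[a,b]$ is connected, and every $[a,a]$ is acyclic.

A continuous reduced space is therefore admissible exactly when its segments are connected.

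*Remark 2.1*

(1) A nonempty convex subset of any topological vector space, with its ordinary segments, is admissible.

(2) Any abstract convexity with compact two-point hulls defines a segment space. Its convex sets are convex in our sense, and its hulls contain ours. The uniform convexities of [8,25] with compact polytopes give continuous reduced spaces.

(3) Admissibility does not imply $S_4$. In a closed planar disc of radius $1/2$, let $[a,b]$ be the lens obtained by intersecting all closed unit discs that contain $a$ and $b$. This space is admissible. Two complementary convex sets separating two interior points would lie on opposite sides of a chord. One of them would contain two points of the chord, and hence a lens that crosses it.

For either system, let $P_i(x,y_i)$ be the set of $z\in X_i$ at which the $i$th inequality fails. That is,
$$P_i(x,y_i)=\{z:f_i(x,z,y_i)\in-\operatorname{int}C_i(x_i)\}$$
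for SWGVVI, and $P_i(x,y_i)=\{z:f_i(x,z,y_i)\notin C_i(x_i)\}$ for SSGVVI.

**Definition 2.3** Let $X_i$ be a segment space. The $i$th inequality is *partially diagonally quasi-convex* if
$$x_i\notin\operatorname{co}P_i(x,y_i)\qquad\forall x\in X,\ y_i\in T_i(x).$$

For ordinary convexity this is the weak, respectively strong, condition of [9], except that we impose it only for $y_i\in T_i(x)$.

**Definition 2.4** A segment space $X$ has the *KKM property* if the following holds for every nonempty finite $\Lambda\subset X$. Whenever closed sets $F_z$, $z\in\Lambda$, satisfy
$$\operatorname{co}B\subset\bigcup_{z\in B}F_z\qquad\text{for all nonempty }B\subset\Lambda,\tag{2.1}$$
they have a common point. For a product of segment spaces we use the same definition, with $\prod_i\operatorname{co}(\operatorname{pr}_iB)$ in place of $\operatorname{co}B$.

This is the partial KKM principle of [18,19]. We need two standard facts about cohomology.

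**Lemma 2.1** (see Bredon [3, Chaps. II and IV])

(a) *If $Z$ is compact and $u\in H^k(Z)$ vanishes on a closed set $A$, then $u$ vanishes on a closed neighbourhood of $A$.*

(b) *Let $k\ge1$, and let $p:W\to Z$ be a continuous surjection of compact spaces with $(k-1)$-acyclic fibres. Then $p^*:H^k(Z)\to H^k(W)$ is injective, and its image consists of the classes that vanish on every fibre.*

Part (b) expresses the exact sequence
$$0\to H^k(Z)\to H^k(W)\to H^0(Z;R^kp_*\mathbb Z)$$
of the Leray spectral sequence. If the fibres are acyclic, $p^*$ is an isomorphism in all degrees, which is the Vietoris–Begle theorem. The next lemma is a form of the coincidence theorem of Eilenberg and Montgomery [6].

**Lemma 2.2** *Let $\Delta$ be a nonempty compact convex subset of a Euclidean space. Let $p:W\to\Delta$ be a finite composition of continuous surjections of compact spaces with acyclic fibres. Then every continuous $q:W\to\Delta$ agrees with $p$ at some point.*

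*Proof* We may assume that $\Delta$ is a ball of dimension $d\ge1$. By the Vietoris–Begle theorem, $W$ is acyclic and the restriction $p_0:p^{-1}(S^{d-1})\to S^{d-1}$ induces an isomorphism in cohomology. If $p$ and $q$ never agree, following the ray from $q(w)$ through $p(w)$ to the sphere extends $p_0$ continuously to $W$. Then $p_0^*$ vanishes on $\tilde H^{d-1}(S^{d-1})\neq0$, a contradiction. □

A segment space has no convex combinations. In their place we use the iterated segments
$$\langle v_0\rangle=\{v_0\},\qquad\langle v_0,\dots,v_r\rangle=\bigcup\{[x,v_r]:x\in\langle v_0,\dots,v_{r-1}\rangle\}.$$
These lie in $\operatorname{co}\{v_0,\dots,v_r\}$. If the segments are upper semi-continuous, then $\langle v_0,\dots,v_r\rangle$ is compact and upper semi-continuous in $(v_0,\dots,v_r)$, because these properties are preserved by products and compositions.

**Lemma 2.3** *Let $X$ be a segment space with upper semi-continuous segments, and let $v_1,\dots,v_n\in X$. Let $t_1,\dots,t_n$ be continuous real functions on a compact space $Z$. Then there are a compact space $W$ and continuous maps $p:W\to Z$ and $g:W\to X$ such that:*

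(a) *$p$ is a finite composition of continuous surjections of compact spaces whose fibres are points or copies of segments;*

(b) *$g(w)\in\langle v_{j_0},\dots,v_{j_r}\rangle$, where $j_0<\dots<j_r$ are the indices that maximize $t_j(p(w))$.*

*Proof* For $n=1$, take $W=Z$, $p=\mathrm{id}$ and $g\equiv v_1$. Suppose that $(W,p,g)$ has been constructed for the first $n-1$ indices. Put $s=(t_n-\max_{j<n}t_j)\circ p$ and
$$M(w)=\begin{cases}\{g(w)\},&s(w)<0,\\ [g(w),v_n],&s(w)=0,\\ \{v_n\},&s(w)>0.\end{cases}$$
The graph $W'$ of $M$ is the union of three compact sets: the graph of $g$ over $\{s\le0\}$, the graph of $w\mapsto[g(w),v_n]$ over $\{s=0\}$, and $\{s\ge0\}\times\{v_n\}$. The maps $p'(w,x)=p(w)$ and $g'(w,x)=x$ on $W'$ satisfy (a) and (b). □

## 3 Existence results

The following theorem is the basis of our existence results. Its proof shows that a cohomology class can neither appear nor disappear as a segment moves. Stability of this kind is familiar from the theory of regular convergence [2], where uniform local acyclicity is assumed. Here the segments supply what is needed, one degree at a time.

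**Theorem 3.1** *In an admissible segment space, every nonempty compact convex set is acyclic.*

*Proof* Convex sets are connected, since the segments are. Let $k\ge1$ and assume that all nonempty compact convex sets, in particular all segments, are $(k-1)$-acyclic. Let $D$ be a nonempty compact convex set and let $u\in H^k(D)$. We show that $u=0$. All neighbourhoods below are relative to $D$.

*Step 1. Let $Z$ be compact and let $g,h:Z\to D$ be continuous. If $u$ vanishes on $[g(z),h(z)]$ for every $z$, then $g^*u=h^*u$.*

Consider the compact space
$$W=\{(z,x)\in Z\times D:x\in[g(z),h(z)]\},$$
with projections $p:W\to Z$ and $q:W\to D$. The fibres of $p$ are $(k-1)$-acyclic, and $q^*u$ vanishes on each of them. By Lemma 2.1(b), $q^*u=p^*u'$ for some $u'\in H^k(Z)$. Pulling back along the sections $z\mapsto(z,g(z))$ and $z\mapsto(z,h(z))$ gives $g^*u=u'=h^*u$.

*Step 2. Let $A\subset D$ be closed, with $u|_A\ne0$. Then there are open sets $O_1,\dots,O_n$, each meeting $A$, such that $u|_{A'}\ne0$ for every compact convex $A'\subset D$ that meets all of them.*

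For $a\in D$, the class $u$ vanishes on the acyclic set $[a,a]$, and hence on a closed neighbourhood $N_a$ of that set. We have $\langle a,\dots,a\rangle\subset[a,a]$. By upper semi-continuity, there is an open set $V_a\ni a$ such that
$$\langle x_0,\dots,x_r\rangle\subset N_a\qquad\text{whenever }r\le k+1\text{ and }x_0,\dots,x_r\in V_a.\tag{3.1}$$

Since $D$ is compact, $\{V_a\}$ has a finite open star refinement. Thus the members of the refinement that contain any given point all lie in one $V_a$. Let $O_1,\dots,O_n$ be the members that meet $A$, and choose closed sets $F_j\subset A\cap O_j$ covering $A$.

For nonempty $J\subset\{1,\dots,n\}$, let $\Delta_J$ be the corresponding face of the standard simplex in $\mathbb R^n$. Define the compact space
$$Z=\bigcup_{1\le|J|\le k+1}\Big(\bigcap_{j\in J}F_j\Big)\times\Delta_J.$$
The fibre of the projection $\pi:Z\to A$ over $x$ is the $k$-skeleton of the simplex with vertex set $\{j:x\in F_j\}$. It is therefore $(k-1)$-acyclic.

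Now let $A'$ be as stated, and choose $v_j\in A'\cap O_j$. Apply Lemma 2.3 to these points and to the barycentric coordinates $t_j$ on $Z$. We obtain $p:W\to Z$ and $g:W\to D$, and $g(W)\subset A'$ because $A'$ is convex. Put $h=\pi\circ p$. As a map onto $A$, it is a composition of surjections with $(k-1)$-acyclic fibres. Hence $h^*u\ne0$ by Lemma 2.1(b).

Fix $w\in W$, and let $j_0<\dots<j_r$ maximize $t_j(p(w))$. These coordinates are positive, so $r\le k$ and $h(w)\in F_{j_l}\subset O_{j_l}$ for every $l$. Consequently $v_{j_0},\dots,v_{j_r}$ and $h(w)$ lie in one $V_a$. By (3.1),
$$[g(w),h(w)]\subset\langle v_{j_0},\dots,v_{j_r},h(w)\rangle\subset N_a.$$
Step 1 now gives $g^*u=h^*u\ne0$. Since $g$ takes its values in $A'$, we have $u|_{A'}\ne0$.

*Step 3.* Fix $c\in D$ and put
$$G=\{x\in D:u|_{[c,x]}=0\}.$$
Then $c\in G$. The set $G$ is open by Lemma 2.1(a) and upper semi-continuity.

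If $x\notin G$, apply Step 2 to $A=[c,x]$. By lower semi-continuity, the compact convex set $[c,x']$ meets every $O_j$ when $x'$ is near $x$, and then $x'\notin G$. Thus $G$ is also closed.

Since $D$ is connected, $G=D$. Step 1, applied to the constant map $c$ and the identity of $D$, gives $u=0$. This completes the induction. □

We next solve the system against finitely many test points. For ordinary simplices and one-point sets $Y_i$, this is Peleg's form of the KKM lemma [22]. The map $q$ in the proof is modelled on that of Nash [17].

**Lemma 3.1** *For each $i\in I$, let $X_i$ and $Y_i$ be admissible segment spaces, and let $T_i$ be upper semi-continuous with nonempty compact convex values. Let $P_i:X\times Y_i\to2^{X_i}$ be maps such that every set $P_i^{-1}(z)=\{(x,y_i):z\in P_i(x,y_i)\}$ is open, and $x_i\notin\operatorname{co}P_i(x,y_i)$ whenever $y_i\in T_i(x)$.*

*Then, for every finite $J\subset I$ and all nonempty finite sets $\Lambda_i\subset X_i$, $i\in J$, there are $x\in X$ and $y\in T(x)$ with*
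$$\Lambda_i\cap P_i(x,y_i)=\emptyset\qquad\forall i\in J.$$

*Proof* Let $\Delta$ be the product over $i\in J$ of the standard simplices with vertex sets $\Lambda_i$. Denote its coordinates by $t_{i,z}$.

Starting from $\Delta$, apply Lemma 2.3 once for each $i\in J$, using the points of $\Lambda_i$ and the pullbacks of the functions $t_{i,z}$. This gives a compact space over $\Delta$ and continuous maps $x_i(\cdot)$ from it to $X_i$. For $i\notin J$, let $x_i(\cdot)$ be constant. Next, for each $i\in J$ in turn, replace the space by the graph of $w\mapsto T_i(x(w))$, which is compact.

We arrive at a compact space $W$ and continuous maps $p:W\to\Delta$, $x:W\to X$ and $y_i:W\to Y_i$ such that, for $i\in J$,
$$x_i(w)\in\operatorname{co}\{z\in\Lambda_i:p_{i,z}(w)>0\},\qquad y_i(w)\in T_i(x(w)).\tag{3.2}$$
By Theorem 3.1, $p$ is a finite composition of surjections with acyclic fibres.

Suppose that the conclusion fails. The coordinates $y_i$ with $i\notin J$ can be chosen freely in $T_i(x)$, so the open sets
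$$O_{i,z}=\{w:z\in P_i(x(w),y_i(w))\},\qquad i\in J,\ z\in\Lambda_i,$$
cover $W$. Take a subordinate partition of unity $\mu_{i,z}$, put $m_i=\sum_z\mu_{i,z}$, and define $q:W\to\Delta$ by
$$q_{i,z}=\frac{p_{i,z}+\mu_{i,z}}{1+m_i}.$$
Lemma 2.2 gives a point $w$ with $p(w)=q(w)$. There $m_i(w)p_{i,z}(w)=\mu_{i,z}(w)$ for all $i$ and $z$.

Choose $i$ with $m_i(w)>0$. Then $p_{i,z}(w)>0$ implies $z\in P_i(x(w),y_i(w))$. By (3.2), $x_i(w)\in\operatorname{co}P_i(x(w),y_i(w))$, contrary to the hypothesis. □

**Theorem 3.2** *For each $i\in I$, let $X_i$ and $Y_i$ be admissible segment spaces, and let $T_i$ be upper semi-continuous with nonempty compact convex values. Consider either SWGVVI or SSGVVI, with its sets $P_i(x,y_i)$, and suppose that:*

(1) *each inequality is partially diagonally quasi-convex;*

(2) *for all $i\in I$ and $z\in X_i$, the set $\{(x,y_i):z\in P_i(x,y_i)\}$ is open;*

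(3) *there are a compact set $K\subset X$ and finitely many pairs $(i,z)$, with $z\in X_i$, such that whenever $x\notin K$ and $y\in T(x)$, one of these pairs satisfies $z\in P_i(x,y_i)$.*

*Then the system has a solution $(\bar x,\bar y)$ with $\bar x\in K$. If every $X_i$ is compact, condition (3) holds with $K=X$.*

*Proof* Let $\Gamma$ be the graph of $T$. The map $T$ is upper semi-continuous with compact values, so $\Gamma\cap(K\times Y)$ is compact. By (2), the sets
$$F_{i,z}=\{(x,y)\in\Gamma:z\notin P_i(x,y_i)\}$$
are closed in $\Gamma$. They have the finite intersection property by Lemma 3.1. By (3), the intersection of finitely many of them lies in $\Gamma\cap(K\times Y)$. Hence they have a common point, and this point is a solution. □

*Remark 3.1* With ordinary segments, Theorem 3.2 contains [9, Theorem 3.1] and removes metrizability and local convexity from both $X_i$ and $Y_i$. The coercivity conditions of [9, Theorems 3.2 and 3.4] imply (3).

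In the following form of the theorem, every convexity hypothesis concerns only two points.

**Corollary 3.1** *Theorem 3.2 remains true if (1) is replaced by this condition: for all $i$, $x$ and $y_i\in T_i(x)$, we have $x_i\notin P_i(x,y_i)$, and $[a,b]\subset P_i(x,y_i)$ whenever $a,b\in P_i(x,y_i)$.*

*Proof* Under this condition $\operatorname{co}P_i(x,y_i)=P_i(x,y_i)$, so (1) holds. □

*Example* Theorems 3.1 and 3.2 need both semi-continuities. Let $X$ be the unit circle with arc-length distance $\rho$. Let $[a,b]$ be the shorter arc when $\rho(a,b)<\pi$, and the whole circle otherwise. These segments are upper semi-continuous. If we use the shorter arc only when $\rho(a,b)\le\pi/2$, they are lower semi-continuous instead.

Both structures are reduced and have connected segments, but $X$ is not acyclic. In both, the single inequality
$$\rho(z,-x)-\tfrac12\ge0\qquad\forall z\in X$$
satisfies (1)–(3) and has no solution.

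We now compare systems with single inequalities.

**Theorem 3.3** *Let $X_i$, $i\in I$, be continuous reduced segment spaces. The following are equivalent.*

(a) *All segments of all the $X_i$ are connected.*

(b) *Every $X_i$ has the KKM property.*

(c) *The product $\prod_iX_i$ has the KKM property.*

(d) *For all nonempty compact convex sets $D_i\subset X_i$, every SWGVVI and SSGVVI on $\prod_iD_i$ has a solution, provided that $Y_i$ and $T_i$ are as in Theorem 3.2 and conditions (1) and (2) hold.*

*Proof* (a)⇒(c). With the segments $\prod_i[a_i,b_i]$, the product is a continuous reduced segment space with connected segments. Its hull of a set $B$ lies in $\prod_i\operatorname{co}(\operatorname{pr}_iB)$. Given closed sets $F_z$ as in Definition 2.4, put
$$P(x)=\{z\in\Lambda:x\notin F_z\}.$$
The sets $P^{-1}(z)$ are open, and the covering condition gives $x\notin\operatorname{co}P(x)$. Lemma 3.1, with one index and a one-point $Y$, yields $x$ with $P(x)=\emptyset$. This point lies in every $F_z$.

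(c)⇒(b). Given $\Lambda\subset X_i$ and sets $F_z$ satisfying (2.1), fix $x^i$. Apply (c) to the points $(x^i,z)$ and the sets $\operatorname{pr}_i^{-1}(F_z)$.

(a)⇒(d) follows from Theorem 3.2.

Finally, suppose that (a) fails. Then a segment of some $X_i$ is the union of disjoint nonempty compact sets $F$ and $F'$. Choose $v\in F$ and $v'\in F'$. Since $\operatorname{co}\{v,v'\}\subset F\cup F'$, the sets $F_v=F$ and $F_{v'}=F'$ violate (b).

To violate (d), let $D_i=F\cup F'$, and let the other $D_j$ and all the $Y_j$ be points. Take $C_j\equiv\mathbb R_+$ for all $j$, and $f_j\equiv0$ for $j\ne i$. Let $f_i=-1$ when $(x_i,z)\in(F\times\{v'\})\cup(F'\times\{v\})$, and $f_i=0$ otherwise. Conditions (1) and (2) hold, and there is no solution. □

Without continuity, the KKM property of the factors no longer suffices. We use a theorem of Lopez [11] (see also [4]): *there is a compact polyhedron $L$ with the fixed point property such that $L\times[0,1]$ does not have it.*

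**Theorem 3.4** *The polyhedron $L$ carries two reduced segment structures with connected segments, one upper semi-continuous and one lower semi-continuous, each with the following properties. The interval $[0,1]$ has its ordinary segments.*

(a) *$L$ has the KKM property. Hence every single inequality on $L$ that has a one-point $Y$ and satisfies conditions (1) and (2) of Theorem 3.2 is solvable.*

(b) *$L\times[0,1]$ does not have the KKM property. Some system of two scalar inequalities on it, with one-point sets $Y_i$, satisfies (1) and (2) and has no solution.*

*Proof* The fixed point property implies that $L$ is connected. Realize $L$ as a subcomplex of the standard simplex in $\mathbb R^d$, and let $a\wedge b$ denote the coordinatewise minimum.

The first structure is
$$[a,b]^+=\{x\in L:x\ge a\wedge b\}.$$
It satisfies Definition 2.1 and is reduced. Its graph is closed, so it is upper semi-continuous. If $a\wedge b=0$, the segment is $L$. Otherwise, following a construction of Milnor [16], put
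$$m(a,b)=\frac{a\wedge b}{\|a\wedge b\|_1}.$$
We have $m(a,b)\ge a\wedge b$, and the support of $m(a,b)$ lies in that of every $x\in[a,b]^+$. Hence $[a,b]^+$ is star-shaped about $m(a,b)$, and all segments are connected.

If $D\ne L$ is convex and $c\in D$, then $x\wedge c\ne0$ for all $x\in D$. Moving $x$ linearly to $m(x,c)$ and then to $c$ contracts $D$ within itself.

For the second structure, let $[a,b]^-$ be the straight segment if $a$ and $b$ lie in a common simplex of $L$, and let it be $L$ otherwise. This is a reduced segment structure with connected segments. It is lower semi-continuous because the pairs lying in a common simplex form a closed set. Its proper convex subsets are convex in $\mathbb R^d$.

Thus, in both structures, every nonempty proper convex subset is contractible.

(a) Suppose that closed sets $F_z$, $z\in\Lambda$, satisfy (2.1) and have no common point. Take a partition of unity $\mu=(\mu_z)$ subordinate to their complements, and put $B(x)=\{z:\mu_z(x)>0\}$. By (2.1), $x\notin\operatorname{co}B(x)$.

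The sets $B\subset\Lambda$ with $\operatorname{co}B\ne L$ form a simplicial complex $\Sigma$, and $\mu$ maps $L$ into $|\Sigma|$. These hulls are contractible and increase with $B$. Induction over the skeleta therefore gives a continuous $\sigma:|\Sigma|\to L$ that maps the simplex spanned by $B$ into $\operatorname{co}B$. A fixed point $x$ of $\sigma\circ\mu$ lies in $\operatorname{co}B(x)$, a contradiction.

For the assertion on inequalities, apply the KKM property and compactness to the sets $F_z=\{x:z\notin P(x)\}$.

(b) Let $h=(h_1,h_2)$ be a continuous self-map of $L\times[0,1]$ without fixed points. Choose $\varepsilon>0$ so that every $x=(x_1,x_2)$ satisfies
$$\|x_i-h_i(x)\|_1>2d\varepsilon\tag{3.3}$$
for at least one $i$. Put
$$Q_1(x)=\{z\in L:z_j>h_1(x)_j-\varepsilon\ \ \forall j\},\qquad Q_2(x)=\{z\in[0,1]:|z-h_2(x)|<\varepsilon\}.$$
For the second structure, require also in the definition of $Q_1(x)$ that the support of $z$ lie in that of $h_1(x)$.

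Each $Q_i(x)$ is convex and contains $h_i(x)$, and each $Q_i^{-1}(z)$ is open. All points of $Q_i(x)$ are within $2d\varepsilon$ of $h_i(x)$ in the $\ell^1$ norm. Hence $x\notin Q(x):=Q_1(x)\times Q_2(x)$ for every $x$.

It follows that the closed sets $F_z=\{x:z\notin Q(x)\}$ satisfy the covering condition for the product. Their intersection is empty, so by compactness finitely many of them have empty intersection. Thus the KKM property fails.

Finally, take $C_i\equiv\mathbb R_+$. Let $f_i(x,z)=-1$ if (3.3) holds for $i$ and $z\in Q_i(x)$, and let $f_i(x,z)=0$ otherwise. This system satisfies (1) and (2), and at every $x$ one of its inequalities fails. □

## 4 Applications

**Case I** Systems of equilibrium problems and games with no given convexity.

The segments can be taken from the problem itself. Given $g_i:X\times X_i\to\mathbb R$, define
$$[a,b]_i=\{z\in X_i:g_i(x,z)\le\max(g_i(x,a),g_i(x,b))\ \ \forall x\in X\}.$$

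**Theorem 4.1** *For each $i\in I$, let $X_i$ be a nonempty compact space. Let $g_i(x,z)$ be upper semi-continuous in $x$ and continuous in $z$, with $g_i(x,x_i)\ge0$ for all $x$. Suppose that:*

(1) *the sets $[a,b]_i$ are connected and depend lower semi-continuously on $(a,b)$;*

(2) *every $[a,a]_i$ is acyclic, for instance a single point.*

*Then there is $\bar x\in X$ with $g_i(\bar x,z)\ge0$ for all $i\in I$ and $z\in X_i$.*

*Proof* The sets $[a,b]_i$ satisfy Definition 2.1. Their graph is closed, so they are upper semi-continuous, and $X_i$ is admissible. The set $\{z:g_i(x,z)<0\}$ is convex for these segments and does not contain $x_i$. The sets $\{x:g_i(x,z)<0\}$ are open. Corollary 3.1 applies, with one-point sets $Y_i$ and $C_i\equiv\mathbb R_+$. □

*Remark 4.1* For a game with continuous payoffs $u_i$, take $g_i(x,z)=u_i(x)-u_i(x^i,z)$. Then $[a,b]_i$ consists of the strategies that never do worse than both $a$ and $b$, and Theorem 4.1 gives a pure Nash equilibrium. Condition (2) holds if no strategy is weakly dominated or duplicated.

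Lower semi-continuity cannot be dropped. Let both strategy sets be the boundary of the standard triangle in $\mathbb R^3$, and put $\varphi(z,v)=\min_j(z_j-v_j)$. Take $u_1=\varphi(x_1,x_2)$ and $u_2=\varphi(x_2,\tau x_1)$, where $\tau$ permutes the coordinates cyclically. The segments have the form $\{z:z\ge\beta\}$, so they are connected, as in the proof of Theorem 3.4. Also $[a,a]_i=\{a\}$. The unique best replies are $x_1=x_2$ and $x_2=\tau x_1$, and these are incompatible.

**Case II** Fixed points.

The Kakutani–Fan theorem is one of the two tools used in [9]. It too holds for continuous connected segments.

**Theorem 4.2** *Let $X$ be a compact admissible segment space in which every point has a base of convex neighbourhoods. Then every upper semi-continuous map $T:X\to2^X$ with nonempty closed convex values has a fixed point.*

*Proof* Suppose not. Since the graph of $T$ is closed, every point has a convex neighbourhood $V$ with $T(V)\cap V=\emptyset$. Take a finite open star refinement $O_1,\dots,O_n$ of the cover by the interiors of these neighbourhoods, and choose $v_j\in O_j$. Put $Y=X$ and
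$$P(x,y)=\{v_j:y\in O_j\}.$$
The sets $P^{-1}(z)$ are open. For each $y$, the point $y$ and the set $\operatorname{co}P(x,y)$ lie in one of the neighbourhoods $V$. If $y\in T(x)$, then $x\notin V$, so $x\notin\operatorname{co}P(x,y)$. Lemma 3.1 now gives a pair with $P(x,y)=\emptyset$. This is impossible, because the $O_j$ cover $X$. □

**Case III** Homotopically trivial convex sets.

The other tool in [9] is a continuous selection theorem. Selection theory for abstract convexities rests on homotopy rather than cohomology. In the metrizable case, the idea of Theorem 3.1 gives this stronger property as well. The limiting argument at the end of the proof follows Michael [15].

**Theorem 4.3** *Let $D$ be a nonempty compact metrizable convex set in a continuous reduced segment space with connected segments. Then, for every $k\ge0$, every continuous map $S^k\to D$ extends to a continuous map $B^{k+1}\to D$.*

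*Proof* Embed $D$ in a Banach space, and write $N_\delta(A)$ for the open $\delta$-neighbourhood of $A$ there. Convexity continues to refer to the given segments. Let $\mathcal D$ be the family of nonempty closed convex subsets of $D$. All maps below are continuous.

The segments are uniformly continuous on $D\times D$ in the Hausdorff metric $d_H$. For $\varphi:S^k\to D$, put
$$R_\varphi=\bigcup_{s,s'\in S^k}[\varphi(s),\varphi(s')].$$
Since $[a,a]=\{a\}$,
$$\operatorname{diam}R_\varphi\to0\quad\text{uniformly as}\quad\operatorname{diam}\varphi(S^k)\to0.\tag{4.1}$$
We prove the following statement by induction on $k$.

$(\mathrm A_k)$ *For $A\in\mathcal D$ and $\eta>0$, every $\varphi:S^k\to A$ extends to a map $B^{k+1}\to A\cap N_\eta(R_\varphi)$.*

Let $k\ge0$, and assume $(\mathrm A_j)$ for $0\le j<k$.

*Step 1. For every $\varepsilon>0$ there is $\delta>0$ with the following property. Let $A\in\mathcal D$, let $Q$ be a finite simplicial complex of dimension at most $k$, and let $\psi:Q\to N_\delta(A)$ map a subcomplex $Q_0$ into $A$. Then some $\psi':Q\to A$ agrees with $\psi$ on $Q_0$ and satisfies $\|\psi'-\psi\|<\varepsilon$.*

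Subdivide $Q$ so that the images of its simplices have diameter less than $\delta$. Keep $\psi$ on $Q_0$, and move the images of the other vertices into $A$ by less than $\delta$. Extend over the remaining simplices in order of dimension, using $(\mathrm A_0),\dots,(\mathrm A_{k-1})$ with $\eta=\delta$. Applying (4.1) at most $k$ times shows that the new images of simplices have diameters tending to zero with $\delta$, uniformly in $A$, $Q$ and $\psi$. This proves the claim.

The linear homotopy from $\psi$ to $\psi'$ stays in $N_\varepsilon(A)$.

*Step 2. With $\varepsilon$ and $\delta$ as in Step 1, every map $S^j\to N_\delta([a,b])$, where $j\le k$ and $a,b\in D$, is null-homotopic in $U=N_\varepsilon([a,b])$.*

By Step 1, it suffices to treat maps into $[a,b]$. Call $x\in[a,b]$ *good* if every map $S^j\to[a,x]$ is null-homotopic in $U$. The point $a$ is good.

Suppose that $x,x'\in[a,b]$ and $d_H([a,x],[a,x'])<\delta$. Both segments lie in $[a,b]$, so Step 1 deforms a map into either one, within $U$, to a map into the other. Thus being good is a locally constant property on the connected set $[a,b]$. Hence $b$ is good.

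*Step 3. Every $\varphi:S^k\to D$ is null-homotopic in $N_\eta(R_\varphi)$, for every $\eta>0$.*

Fix $c\in\varphi(S^k)$ and put $A_s=[c,\varphi(s)]$. Choose
$$0<\eta_{-1}<\eta_0<\dots<\eta_k=\eta$$
so that Step 2 applies with $\varepsilon=\eta_j$ and $\delta=2\eta_{j-1}$ for $0\le j\le k$. Triangulate $S^k$ so finely that $d_H(A_s,A_{s'})<\eta_{-1}$ whenever $s$ and $s'$ lie in one simplex. Choose a point $s_\sigma$ in each simplex $\sigma$.

Define the homotopy to be $\varphi$ on $S^k\times\{0\}$ and $c$ on $S^k\times\{1\}$. Extend it over $\sigma\times[0,1]$, with values in $N_{\eta_j}(A_{s_\sigma})$, by induction on $j=\dim\sigma$. This is possible by Step 2, because the boundary of that cell is a $j$-sphere already mapped into $N_{2\eta_{j-1}}(A_{s_\sigma})$.

*Step 4. For every $\varepsilon>0$ there is $\delta>0$ with the following property. Let $A\in\mathcal D$, and let $\Phi:B^{k+1}\to N_\delta(A)$ map $S^k$ into $A$. Then, for every $\eta>0$, some $\Phi':B^{k+1}\to N_\eta(A)$ agrees with $\Phi$ on $S^k$ and satisfies $\|\Phi'-\Phi\|<\varepsilon$.*

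By (4.1), choose $0<\gamma<\varepsilon/6$ so that $\operatorname{diam}R_\varphi<\varepsilon/2$ whenever $\operatorname{diam}\varphi(S^k)<3\gamma$. Let $\delta$ correspond to $\gamma$ in Step 1. Triangulate the ball so that the $\Phi$-images of its simplices have diameter less than $\gamma$. By Step 1, move the $k$-skeleton into $A$ by less than $\gamma$, keeping the map on $S^k$.

On the boundary of each $(k+1)$-simplex we now have a map $\varphi$ with $R_\varphi\subset A$ and $\operatorname{diam}R_\varphi<\varepsilon/2$. By Step 3, extend it over the simplex within distance $\min(\eta,\gamma)$ of $R_\varphi$. The resulting map $\Phi'$ differs from $\Phi$ by at most $\varepsilon/2+3\gamma<\varepsilon$.

*Step 5.* Let $A$, $\varphi$ and $\eta$ be as in $(\mathrm A_k)$. For $n\ge1$, let $\delta_n$ correspond to $2^{-n-1}\eta$ in Step 4, with $\delta_1<\eta/2$ and $\delta_n\to0$. Step 3 gives an extension $\Phi_1$ of $\varphi$ with values in $N_{\delta_1}(R_\varphi)\subset N_{\delta_1}(A)$. Step 4 then gives successive extensions $\Phi_n$ with values in $N_{\delta_n}(A)$ and
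$$\|\Phi_{n+1}-\Phi_n\|<2^{-n-1}\eta.$$
Their uniform limit extends $\varphi$ and takes its values in $A\cap N_\eta(R_\varphi)$. This proves $(\mathrm A_k)$, and the theorem is the case $A=D$. □

*Remark 4.2* Horvath [8] derives selection and extension theorems for uniform convexities from the assumption that polytopes are homotopically trivial. When the polytopes are compact and metrizable, Theorem 4.3 shows that this assumption follows from their connectedness, without the axiom $S_4$ used in [25]. For the classical convex-valued and axiomatic selection theorems behind this theory, see [13,14], and for the use of contractible values in equilibrium theory, see [12].

Metrizability is needed in Theorem 4.3. The lexicographically ordered square, with order intervals as segments, is compact, reduced and admissible, but it is not path-connected. Theorems 3.1, 3.2 and 4.2 still apply to it.
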